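# A Short Convergence Proof for the One-Step Adjoint Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The one-step adjoint method tunes the equilibrium of a dynamical system by advancing the state, the adjoint variable and the parameter one step at a time. Suppose that the dynamics are uniformly contracting, the cost is bounded below, and both have bounded first and second derivatives. Flynn proved that, with a small constant step-size and an accurate initial state, the objective values converge and the gradients tend to zero. We give a short proof that needs no condition on the initial state. It rests on one mean value estimate for the Lagrangian and on the triangle inequality in $\ell^2$. It uses no implicit differentiation, no Lipschitz bound for the exact adjoint or the true gradient, and no auxiliary Lyapunov function.

## I. INTRODUCTION

The output of a network with feedback is often taken to be its equilibrium. Computing that equilibrium and its sensitivity after every change of the parameters is expensive, so it is natural to let these computations run while the parameters move. The question is whether the resulting procedure still behaves like gradient descent.

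Let $f(\cdot,w)$ be a contraction with fixed point $x^*(w)$, and let $e$ be a cost on states. The objective is
$$E(w)=e(x^*(w)).$$
For a state $x$ and an adjoint vector $y$, write $z=(x,y)$ and
$$g(z,w)=\frac{\partial f}{\partial x}(x,w)^Ty+\nabla e(x),\qquad h(z,w)=\frac{\partial f}{\partial w}(x,w)^Ty.\tag{1}$$
The one-step adjoint method with step-size $\epsilon$ is
$$x_{n+1}=f(x_n,w_n),\qquad y_{n+1}=g(z_n,w_n),\tag{2a}$$
$$w_{n+1}=w_n-\epsilon\,h(z_{n+1},w_n).\tag{2b}$$
The opposite sign convention, which also appears in [1], is obtained by replacing $y$ with $-y$. We prove the following result, stated fully as Theorem 4.2.

**Theorem 1.1:** Suppose that $f$ contracts uniformly in $x$, that $e$ is bounded below, and that both have bounded first and second derivatives. Then there is an $\epsilon_0>0$ such that, for every $\epsilon\in(0,\epsilon_0)$ and every initial point, $E(w_n)$ converges and $\nabla E(w_n)\to0$.

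The main theorem of Flynn [1, Theorem 4.5] gives this conclusion for initial points with $\|z_0-z_0^*\|_Z\le c\,\|h(z_0,w_0)\|$. Here $z_0^*$ is the equilibrium of (2a) at $w_0$, and $c$, $\epsilon$ and the norm are suitably chosen. Theorem 1.1 implies that statement for every $c$ and every norm.

The proof compares each iterate with the next one, instead of with a moving equilibrium. Section III shows that $h$ predicts the change in $E$, up to an error controlled by the increments of $z$ and $w$. Section IV bounds the increments of $z$ by those of $w$ and sums. Section V is not needed for the theorem. It gives an explicit $\epsilon_0$ and recovers a further property obtained in [1], namely descent at every step from an accurate initial state.

### A. Related Work

In neural networks, (2) is a form of recurrent back-propagation [2]. Flynn analyzed it in continuous time [3], in discrete time [1], and with an adaptive inner loop [4]. The proof in [1] constructs a norm in which (2a) contracts, propagates a relative error bound by induction, and then invokes a theorem on inexact gradient descent.

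In PDE-constrained optimization such schemes are called one-shot methods. Hamdi and Griewank [5] add weighted squares of the state and adjoint residuals to the Lagrangian, and choose a preconditioner to obtain descent of this merit function. Theirs is the closest precedent for our use of the Lagrangian and the two residuals. Our argument has no weights or preconditioner to select.

The shortest earlier route that we know to results of this kind is the tracking argument for single-loop bilevel methods [6], [7], [8], [9]. It already allows inaccurate initial states. Applied to (2), it has these steps:

1. Express $\nabla E$ through the exact adjoint $y^*(w)$ by implicit differentiation.
2. Prove that $x^*$ and $y^*$ are Lipschitz.
3. Deduce that $\nabla E$ is Lipschitz, and apply the descent lemma.
4. Bound the gradient error by the distances of the iterates to $x^*$ and $y^*$.
5. Derive recursions for these distances, accounting for the motion of the targets.
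6. Combine the inequalities through a Lyapunov function or a summation.

Proposition 3.1 replaces steps 1–4 with a single estimate, retaining only the one-line Lipschitz bound for $x^*$. Step 5 becomes the subtraction of two consecutive instances of (2a).

Several ingredients are borrowed. Controlling an objective through the Lagrangian and residuals is standard in a posteriori error analysis [10], and residual bounds for the gradient error appear in [11]. Estimate (5) below resembles the inexact oracle of [12]. The final summation is a small-gain argument [13]. Dizon and Valkonen [8] likewise bound accumulated errors by accumulated squared steps, and Zhou et al. [9] emphasize keeping the recursions unsquared. Our contribution is the shorter proof that results from combining these ideas.

## II. ASSUMPTIONS

Let $X\subseteq\mathbb R^d$ be a convex region and $W$ a Euclidean space. We write $|\cdot|$ for Euclidean norms and the induced norms of linear and bilinear maps. As in [1], the maps $f:X\times W\to X$ and $e:X\to\mathbb R$ are twice differentiable and satisfy the following, with constants $\beta\in[0,1)$ and, without loss of generality, $L\ge1$.

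**Assumption 2.1:** $|\partial f/\partial x|\le\beta$ everywhere.

**Assumption 2.2:** The norms of $\partial f/\partial w$, $\partial^2f/\partial x^2$, $\partial^2f/\partial x\partial w$ and $\partial^2f/\partial w^2$ are at most $L$.

**Assumption 2.3:** $\inf e>-\infty$, $|\nabla e|\le L$ and $|\nabla^2e|\le L$.

The definition of $E$ presupposes that $f(\cdot,w)$ has a fixed point in $X$. This is automatic when $X$ is closed.

Set $R=2L/(1-\beta)$ and $M=2LR$. Let $\Delta$ denote the difference between values at two points $(x,y,w)$, both with $|y|\le R$. The derivative bounds and (1) give
$$|\Delta f|\le\beta|\Delta x|+L|\Delta w|,\tag{3a}$$
$$|\Delta g|\le\beta|\Delta y|+M(|\Delta x|+|\Delta w|),\tag{3b}$$
$$|\Delta h|\le L|\Delta y|+M(|\Delta x|+|\Delta w|).\tag{3c}$$
For every $y$ we also have
$$|g(z,w)|\le\beta|y|+L.\tag{4}$$
Hence $g$ maps the ball $|y|\le R$ into itself. Every trajectory of (2a) eventually enters this ball, since $|y_n|\le\beta^n|y_0|+R/2$.

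Throughout, $O(t)$ denotes a quantity of norm at most $Ct$, where **$C$ depends only on $\beta$ and $L$**. In particular, $C$ does not depend on $\epsilon$ or on the initial point.

## III. DESCENT ESTIMATE

On the graph of $x^*$, the Lagrangian equals $E$ whatever the multiplier. We may therefore use the current, inexact $y$ as the multiplier.

**Proposition 3.1:** Let $w\in W$ and $z=(x,y)$ with $|y|\le R$, and put $r=|f(x,w)-x|+|g(z,w)-y|$. For all $v\in W$,
$$E(w+v)-E(w)=\langle h(z,w),v\rangle+O\big(|v|(r+|v|)\big).\tag{5}$$
Consequently $E$ is differentiable, and $\nabla E(w)=h(z,w)+O(r)$.

*Proof:* Keep $y$ fixed and define, on $X\times W$,
$$\ell(\xi,\omega)=e(\xi)+\langle y,f(\xi,\omega)-\xi\rangle.$$
The left side of (5) is the change in $\ell$ along the straight segment from $(x^*(w),w)$ to $(x^*(w+v),w+v)$. By (3a),
$$(1-\beta)|x^*(w+v)-x^*(w)|\le L|v|,\qquad(1-\beta)|x-x^*(w)|\le r.$$
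So the segment has length $O(|v|)$ and lies within distance $O(r+|v|)$ of $(x,w)$.

The gradient $\nabla\ell=(g-y,\,h)$ equals $(0,h(z,w))+O(r)$ at $(x,w)$, and it is $O(1)$-Lipschitz by (3b) and (3c). Thus
$$\nabla\ell=(0,h(z,w))+O(r+|v|)$$
on the whole segment. Integrating along the segment gives (5).

For each $w$ some $z$ has $r=0$: take $x=x^*(w)$, and let $y$ be the fixed point of the contraction $y\mapsto g((x,y),w)$ of the ball. With this $z$, (5) shows that $E$ is differentiable at $w$. For general $z$, replace $v$ by $tv$ in (5), divide by $t$, and let $t\downarrow0$. This gives $\langle\nabla E(w)-h(z,w),v\rangle=O(r|v|)$ for all $v$. ∎

## IV. TIME-SCALE SEPARATION

Denote the increments by
$$a_n=|x_{n+1}-x_n|,\qquad b_n=|y_{n+1}-y_n|,\qquad s_n=|w_{n+1}-w_n|.$$
By (2a), the residual $r$ of Proposition 3.1 at $(z_n,w_n)$ is exactly $r_n=a_n+b_n$. For a real sequence $u$, write $\|u\|_N=(\sum_{n=0}^Nu_n^2)^{1/2}$.

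**Proposition 4.1:** Let $z_n$ follow (2a) with $|y_0|\le R$, for an arbitrary sequence $w_n$. Then $\|r\|_N=O(r_0+\|s\|_N)$ for all $N$.

*Proof:* Subtract consecutive instances of (2a). By (3a) and (3b),
$$a_{n+1}\le\beta a_n+Ls_n,\qquad b_{n+1}\le\beta b_n+M(a_n+s_n).\tag{6}$$
The triangle inequality for $\|\cdot\|_N$ then gives
$$(1-\beta)\|a\|_N\le a_0+L\|s\|_N,\qquad(1-\beta)\|b\|_N\le b_0+M(\|a\|_N+\|s\|_N).\tag{7}$$
Substitute the first bound into the second and add. ∎

**Theorem 4.2:** Under Assumptions 2.1–2.3 there is an $\epsilon_0>0$, depending only on $\beta$ and $L$, with the following property. For every $\epsilon\in(0,\epsilon_0)$ and every $(x_0,y_0,w_0)\in X\times\mathbb R^d\times W$, the iterates of (2) are such that $E(w_n)$ converges and $\sum_n|\nabla E(w_n)|^2<\infty$. In particular, $\nabla E(w_n)\to0$.

*Proof:* After discarding finitely many iterates, we may assume that $|y_n|\le R$ for all $n$. By (2b) and (3c),
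$$h(z_n,w_n)=-(w_{n+1}-w_n)/\epsilon+O(r_n).$$
Proposition 3.1 at $(z_n,w_n)$, with $v=w_{n+1}-w_n$, therefore yields
$$E(w_{n+1})-E(w_n)=-s_n^2/\epsilon+O\big(s_n(r_n+s_n)\big),\tag{8}$$
$$|\nabla E(w_n)|=s_n/\epsilon+O(r_n).\tag{9}$$
Sum (8) over $n\le N$. By the Cauchy–Schwarz inequality and Proposition 4.1,
$$\|s\|_N^2/\epsilon\le E(w_0)-\inf e+C\|s\|_N(r_0+\|s\|_N),\tag{10}$$
where $C>0$ depends only on $\beta$ and $L$.

Take $\epsilon_0=1/C$. For $\epsilon<\epsilon_0$, inequality (10) bounds $\|s\|_N$ independently of $N$. So $s$ is square-summable, and by Proposition 4.1 so is $r$. Now (8) shows that the increments of $E(w_n)$ are absolutely summable, and (9) shows that $|\nabla E(w_n)|$ is square-summable. ∎

## V. EXPLICIT STEP-SIZE AND THE INITIAL CONDITION

The proof of the main theorem is complete. This section adds two complements, both under Assumptions 2.1–2.3.

**Proposition 5.1:** Theorem 4.2 holds with $\epsilon_0=(1-\beta)^4/(48L^5)$.

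*Proof:* We evaluate $C$ in (10), using $R\ge2$ and $M=(1-\beta)R^2$. Measure distances in $X\times W$ by $|\Delta x|+|\Delta w|$. At step $n$, the segment in Proposition 3.1 has length at most $Rs_n$. It lies within distance $R(a_n+s_n)$ of both $(x_n,w_n)$ and $(x_{n+1},w_n)$.

By (3b) and (3c), each of the two components of $\nabla\ell-(0,h(z_{n+1},w_n))$ has norm at most $Lb_n+MR(a_n+s_n)$ on the segment. The error in (8) is thus at most
$$LR\,s_n\big(b_n+2R^2(a_n+s_n)\big).$$
From (7),
$$\|a\|_N+\|s\|_N\le R(a_0+\|s\|_N),\qquad\|b\|_N\le R^3(r_0+\|s\|_N).$$
Hence (10) holds with $C=3LR^4=48L^5/(1-\beta)^4$. ∎

The initial condition of [1] is unnecessary for convergence, but it does ensure that the objective never increases. To show this we use the invariant-region idea of [1], applied to increments.

**Proposition 5.2:** There are $c,\epsilon_1>0$, depending only on $\beta$ and $L$, such that if $0<\epsilon\le\epsilon_1$ and $|z_0-z_0^*|\le c\,|h(z_0,w_0)|$, then
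$$E(w_{n+1})\le E(w_n)-s_n^2/(2\epsilon)\qquad\text{for all }n\ge0.$$

*Proof:* By (4), $|y_0^*|\le R/2$, so $|y_0|\le R/2+cL|y_0|$. Requiring $c\le1/(2L)$ gives $|y_0|\le R$, and then (6) and (8) hold from $n=0$.

Put $\eta_n=|h(z_n,w_n)|$, $\rho_n=2R^2a_n+b_n\ge r_n$ and $\theta=(1+\beta)/2$. By (6), (2b) and (3c),
$$\rho_{n+1}\le\theta\rho_n+O(s_n),\qquad s_n=\epsilon\big(\eta_n+O(\rho_n)\big),\qquad\eta_{n+1}=\eta_n+O(\rho_n+s_n).$$
Let $0<\delta\le1$ and $\epsilon\le\epsilon_1:=\delta^2$. If $\rho_n\le\delta\eta_n$, these relations give
$$s_n=\epsilon(1+O(\delta))\eta_n,\qquad\rho_{n+1}\le\delta(\theta+O(\delta))\eta_n,\qquad\eta_{n+1}=(1+O(\delta))\eta_n.$$
Since $\theta<1$, for small $\delta$ it follows that $\rho_{n+1}\le\delta\eta_{n+1}$ and $r_n+s_n\le3\delta s_n/\epsilon$. The error in (8) is then $O(\delta s_n^2/\epsilon)$. Fix $\delta$ small enough that this error is also at most $s_n^2/(2\epsilon)$.

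It remains to start the induction. The residuals vanish at $z_0^*$, so (3a) and (3b) give $\rho_0=O(|z_0-z_0^*|)=O(c\eta_0)$. This is at most $\delta\eta_0$ for small $c$. ∎

## VI. CONCLUSION

Under the assumptions of [1] on the dynamics and the cost, convergence of the one-step adjoint method for small $\epsilon$ comes down to a comparison of two sums. The parameter steps lower the objective by $\sum s_n^2/\epsilon$ to first order. The errors cost at most a fixed multiple of $\sum s_n^2$, plus a term from the initial state.

The conclusion of [1] suggests looking for an argument less tied to the update pattern. The proof of Theorem 4.2 uses (2b) only through the fact that the search direction is $h(z_n,w_n)+O(r_n)$. It therefore also covers the simultaneous update $w_{n+1}=w_n-\epsilon h(z_n,w_n)$, and the two updates that use just one of $x_{n+1}$ and $y_{n+1}$. We do not claim that the step-size in Proposition 5.1 is optimal, or that the parameters $w_n$ themselves converge.

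## REFERENCES

[1] T. Flynn, "Convergence of one-step adjoint methods," in *Proc. IEEE Conference on Decision and Control*, 2016.

[2] F. J. Pineda, "Dynamics and architecture for neural computation," *Journal of Complexity*, vol. 4, 1988.

[3] T. Flynn, "Timescale separation in recurrent neural networks," *Neural Computation*, vol. 27, 2015.

[4] T. Flynn, "A persistent adjoint method with dynamic time-scaling and an application to mass action kinetics," arXiv:2005.00215, 2020.

[5] A. Hamdi and A. Griewank, "Reduced quasi-Newton method for simultaneous design and optimization," *Computational Optimization and Applications*, vol. 49, 2011.

[6] K. Ji, M. Liu, Y. Liang, and L. Ying, "Will bilevel optimizers benefit from loops," in *Advances in Neural Information Processing Systems*, 2022.

[7] M. Dagréou, P. Ablin, S. Vaiter, and T. Moreau, "A framework for bilevel optimization that enables stochastic and global variance reduction algorithms," in *Advances in Neural Information Processing Systems*, 2022.

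[8] N. Dizon and T. Valkonen, "Differential estimates for fast first-order multilevel nonconvex optimisation," arXiv:2412.01481, 2024.

[9] Y. Zhou, J. Shu, L. Luo, J. Liu, D. Meng, G. Dai, and H. Ye, "Sharper analysis of single-loop methods for bilevel optimization," arXiv:2607.10263, 2026.

[10] R. Becker and R. Rannacher, "An optimal control approach to a posteriori error estimation in finite element methods," *Acta Numerica*, vol. 10, 2001.

[11] M. J. Ehrhardt and L. Roberts, "Analyzing inexact hypergradients for bilevel learning," arXiv:2301.04764, 2023.

[12] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Mathematical Programming*, vol. 146, 2014.

[13] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Part I," *IEEE Transactions on Automatic Control*, vol. 11, 1966.
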